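# Concealing an intrinsic formation: minimal exogenous systems and the value of detours

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how large an exogenous system must be to hide the target of a linear quadratic intrinsic formation controller. The agents form a fixed controllable linear system, the target ranges over an $r$-dimensional space of feasible formations, and the closed loop converges at rate $\alpha$. An observer knows every matrix but not the exogenous initial state. A unit change of target may move the trajectory by at most $\varepsilon$ up to time $T$, and by at most $M$ afterwards. Let $T\to\infty$ and $\varepsilon\to0$ with $\log(1/\varepsilon)=o(T)$. For $M=2\varepsilon^{-\gamma}$, we prove that the minimal dimension is asymptotic to $\lceil r/(1+\gamma)\rceil\,\alpha T/2$ for every $\gamma\ge0$ other than the $r-1$ jump points. Detours therefore save memory, but only in whole steps. If the design is also secret, the dimension needed to confuse two targets is asymptotic to $\alpha T/2$ for subexponential $M\ge2$, and to $\alpha T/4$ for unrestricted $M$.

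**Keywords:** multi-agent system, intrinsic formation control, exogenous system, opacity, McMillan degree

## 1 Introduction

Intrinsic formation control steers agents to a pattern without placing a formation error in the controller or in the performance index. It has been developed for reduced attitudes [2], differential games [3] and Laplacian networks [4]. Xu, Zhou, Wang and Hu [1] obtained essentially arbitrary formations by adding an exogenous system to a linear quadratic problem. They argue that this protects the target in three ways: the target is not explicit in the controller, different exogenous systems produce the same formation, and the agents take indirect routes. These arguments are qualitative. We ask how many exogenous states are needed to keep the target hidden until a given time, and how many are saved by detours or by a secret design.

Privacy of dynamical systems has been studied through opacity [5,6] and, for formations, through differential privacy [7]. Our notion of concealment is a finite-horizon variant of the approximate opacity of Yin, Zamani and Liu [6]. More recently, Wang, Guralnik and Dixon [8] gave feasibility conditions for hiding a goal from a particle filter, leaving infeasibility results for later work. Yao et al. [9] protected the weights of a regulator against inverse optimal control. To our knowledge, this literature contains no sharp relation between concealment time and controller order.

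The closest order bounds concern the approximation of delays. Mäkilä and Partington [10] analyzed the Laguerre all-pass approximation, on which our scalar filter is built. François, Orvieto and Bach [11] bounded the mean-square error of a finite-order approximation to a discrete shift, with matching bounds up to constant factors for white noise. Both approximate a scalar delay, under error criteria different from ours. Here we obtain the exact leading constant, and we find that several channels need not cost the sum of their separate costs.

Our main result is the following. Suppose a controllable system converges at rate $\alpha$ and must hide an $r$-dimensional space of feasible formations to accuracy $\varepsilon$ until time $T$, with detours of size at most $2\varepsilon^{-\gamma}$. When $T\to\infty$, $\varepsilon\to0$ and $\log(1/\varepsilon)=o(T)$, the minimal exogenous dimension is

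$$\Big(\Big\lceil \frac{r}{1+\gamma}\Big\rceil+o(1)\Big)\frac{\alpha T}{2},$$

provided that $r/(1+\gamma)\notin\{1,\dots,r-1\}$. The condition $\log(1/\varepsilon)=o(T)$ is also necessary for this formula. Under the same limit, we find the minimal dimension for secret designs when detours are subexponential or unrestricted.

Section 2 defines concealment. Section 3 treats the forward problem of bounding what a given design can hide. Section 4 treats the inverse problem of constructing designs that attain these bounds, and Section 5 gives examples. Table 1 lists the notation.

**Table 1. Notations**

| Notation | Definition |
|---|---|
| $\Vert\cdot\Vert$ | Euclidean norm, or the induced matrix norm |
| $\Vert\cdot\Vert_2$ | $L^2$ norm on the interval under discussion |
| $\hat f$ | Laplace transform of $f$ |
| $\deg R$ | McMillan degree of a rational matrix $R$ |
| step response of $R$ | inverse Laplace transform of $R(s)/s$ |

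## 2 Problem formulation

We use the model of [1]. The agents have the stacked state $x\in\mathbb R^n$ and the input $u\in\mathbb R^m$. The exogenous system has the state $w\in\mathbb R^k$ and the input $v$:

$$\dot x=Ax+Bu,\qquad \dot w=F_1x+F_2w+Gv,\qquad u=Hw+Kv .$$

The input $v$ minimizes $\bar J=\frac12\int_0^\infty(x^\top Qx+\|v\|^2)\,dt$, where $Q\succeq0$. Put

$$\bar x=\begin{bmatrix}x\\w\end{bmatrix},\quad \bar A=\begin{bmatrix}A&BH\\F_1&F_2\end{bmatrix},\quad \bar B=\begin{bmatrix}BK\\G\end{bmatrix},\quad \bar Q=\operatorname{diag}(Q,0).$$

If $(\bar A,\bar B)$ is stabilizable, then the equation

$$\bar A^\top P+P\bar A-P\bar B\bar B^\top P+\bar Q=0 \tag{1}$$

has a smallest positive semi-definite solution $P$. The optimal cost is $\frac12\bar x(0)^\top P\bar x(0)$, and it is attained by $v=-\bar B^\top P\bar x$ [12, Chapter 10]. We write $\bar A_{cl}=\bar A-\bar B\bar B^\top P$.

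Fix $\alpha>0$. A design $(F_1,F_2,G,H,K,Q)$ is called **admissible** if $(\bar A,\bar B)$ is stabilizable, $0$ is a semisimple eigenvalue of $\bar A_{cl}$, and all other eigenvalues satisfy $\operatorname{Re}\lambda\le-\alpha$. Its **dimension** is $k$. Some rate constraint is needed, since otherwise the agents could hide their target by moving slowly.

The possible targets form the space $\operatorname{Im}(X)$, where $X\in\mathbb R^{n\times r}$, $r\ge1$ and $X^\top X=I_r$. The following assumption is in force throughout.

**Assumption 1.** The pair $(A,B)$ is controllable, and $AX+BU=0$ for some matrix $U$.

The second condition says that $\operatorname{Im}(X)$ lies in the maximal steady-state space of [1].

In the design of [1], the target spans $\operatorname{Ker}(Q)$, so anyone who obtains $Q$ learns its shape. We instead let $w(0)$ act as a key that selects the target within $\operatorname{Im}(X)$. Trajectories are analytic, so exact measurements on any interval determine the limit. Concealment must therefore be relative to a tolerance $\varepsilon\in(0,1)$.

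**Definition 1 (Public design).** An admissible design *conceals* $\operatorname{Im}(X)$ with parameters $(T,\varepsilon,M)$ if, for every unit vector $\xi\in\operatorname{Im}(X)$, there is a key $w(0)$ whose optimal trajectory from $x(0)=0$ satisfies

$$\lim_{t\to\infty}x(t)=\xi,\qquad \sup_{0\le t\le T}\|x(t)\|\le\varepsilon,\qquad \sup_{t\ge0}\|x(t)\|\le M .$$

The least dimension of such a design is $k_{\rm pub}(T,\varepsilon,M)$.

By linearity, adding this key to any initial state shifts the final formation by $\xi$. An observer who knows all the matrices, but measures $x$ with errors up to $\varepsilon/2$, cannot be sure of separating the two runs by time $T$. The number $M\ge1$ limits the detour caused by the change of target.

**Definition 2 (Secret design).** Let $k_{\rm sec}(T,\varepsilon,M)$ be the least $k$ with the following property. For every unit vector $\xi\in\operatorname{Im}(X)$, there are two admissible designs of dimension at most $k$, with respective optimal trajectories $x^1,x^2$, such that:

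1. $x^1(0)=x^2(0)=0$, and the two limits lie in $\operatorname{Im}(X)$ with $x^1(\infty)-x^2(\infty)=\xi$;
2. $\|x^1(t)-x^2(t)\|\le\varepsilon$ on $[0,T]$;
3. $\|x^1(t)\|\le M$ and $\|x^2(t)\|\le M$ for all $t\ge0$, where $M=\infty$ is allowed.

## 3 Forward problem: limits of concealment

This section uses only the spectrum of $\bar A_{cl}$. Its bounds therefore hold for every linear time-invariant controller with the same convergence rate.

### 3.1 Distance from a constant to the transients

To hide a steady state, the transient must cancel a constant. The next lemma shows that each mode can do so for at most $2/\alpha$ units of time, however large its coefficient is. For real exponents, comparison with coinciding exponents is classical [13], and related inequalities for complex exponents appear in [14]. We give a direct proof with the constant that we need.

**Lemma 1 (Cancellation time).** Let $\chi\neq0$ be a real polynomial of degree at most $N$ whose roots satisfy $|\lambda|\ge\alpha$. Let $g$ be a real solution of $\chi(d/dt)g=0$. Then, for all $L>0$ and $\tau\ge1$,

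$$\int_0^L(1+g)^2\,dt\ \ge\ \tau^{-2N}\Big(L-\frac{2N}{\tau\alpha}\Big).$$

*Proof.* Choose the time unit so that $\tau\alpha=1$. The roots then satisfy $|\lambda|\ge1/\tau$. The case $N=0$ is trivial, and after adding real roots we may assume that $\chi$ has degree $N\ge1$.

Let $V$ be the span of $t^ie^{-t}$, $0\le i<N$. Let $g_*$ be the orthogonal projection of $1$ onto $V$ in $L^2[0,L]$, and put $f_*=1-g_*$. Then

$$d:=\|f_*\|_2^2=\int_0^Lf_*\,dt=L-\|g_*\|_2^2>0 .$$

**Part 1:** We show that $d\ge L-2N$. Since $f_*$ is orthogonal to $V$, it changes sign at least $N$ times in $(0,L)$. The derivative $g_*'$ is $e^{-t}$ times a nonzero polynomial of degree less than $N$. By Rolle's theorem, all its zeros lie between these sign changes. After the last sign change, $g_*$ therefore decreases from $1$ to $0$. In particular, $g_*>0$ on $[L,\infty)$.

The map $\phi\mapsto\int_t^\infty\phi$ preserves $V$ and is triangular with unit diagonal in the basis $t^ie^{-t}$. Computing its trace in an orthonormal basis $\{\phi_i\}$ of $V\subset L^2[0,L]$ gives

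$$N=\sum_i\Big[\frac12\Big(\int_0^L\phi_i\Big)^2+\int_0^L\phi_i\int_L^\infty\phi_i\Big]=\frac12\|g_*\|_2^2+\int_L^\infty g_*\,dt .$$

Hence $\|g_*\|_2^2\le2N$, as required.

**Part 2:** We pass to general roots. Extend $f_*$ by zero outside $[0,L]$. Its transform is entire and vanishes to order $N$ at $s=1$. Define

$$\hat\psi(s)=\hat f_*(s)\,\frac{\chi(-s)}{\chi(0)(1-s)^N}.$$

If $\phi\in L^2[0,L]$ and $\hat\phi(1)=0$, then $\hat\phi(s)/(s-1)$ is the transform of $\int_0^te^{t-t'}\phi(t')\,dt'$, which vanishes for $t\ge L$. Repeated use of this fact and a partial fraction expansion show that $\psi\in L^2[0,L]$.

The function $\hat\psi$ vanishes at $-\lambda$ for each root $\lambda$ of $\chi$, with multiplicity. Hence $\int_0^L\psi g\,dt=0$. Also $\int_0^L\psi\,dt=\hat\psi(0)=d$. Since $\chi$ is real,

$$\Big|\frac{\chi(-i\omega)}{\chi(0)}\Big|^2=\prod_\lambda\Big(1+\frac{\omega^2}{\lambda^2}\Big)\le\tau^{2N}(1+\omega^2)^N .$$

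Plancherel's theorem gives $\|\psi\|_2\le\tau^N\sqrt d$. Thus $d=\int_0^L\psi(1+g)\,dt\le\tau^N\sqrt d\,\|1+g\|_2$, and Part 1 completes the proof. ∎

### 3.2 Limit for a public design

Define

$$\mu_j=M^{j-1}\varepsilon^{\,r-j+1},\qquad j=1,\dots,r .$$

We combine $r$ trajectories into one scalar signal by taking a determinant. This signal has no additional decaying modes, yet it stays small until time $jT$ whenever $\mu_j$ is small.

**Theorem 1 (Lower bound for a public design).** Suppose that an admissible design of dimension $k$ conceals $\operatorname{Im}(X)$ with parameters $(T,\varepsilon,M)$, where $M<\infty$. Put $N=n+k-r$. Then, for all $j\in\{1,\dots,r\}$ and $\tau\ge1$,

$$N\ \ge\ \frac{\tau j\alpha T}{2}\Big[1-(2r-1)\big(\tau^N\mu_j\big)^{2/(2r-1)}\Big]. \tag{2}$$

*Proof.* **Part 1:** We construct the scalar signal. Let $x^a$ be the trajectory of Definition 1 for the $a$-th column of $X$. Put $y_a=X^\top x^a$ and $Y=[y_1\ \cdots\ y_r]$.

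The limits of the $r$ combined states are linearly independent vectors of $\operatorname{Ker}(\bar A_{cl})$. Hence $Y(t)=I_r+C_0e^{F_0t}B_0$ for real matrices $C_0,F_0,B_0$, where $F_0$ has size at most $N$ and spectrum in $\operatorname{Re}\lambda\le-\alpha$. With $\chi(s)=\det(sI-F_0)$, Sylvester's determinant identity gives

$$\det\hat Y(s)=\frac{\det(sI-F_0+sB_0C_0)}{s^r\chi(s)} .$$

This function is strictly proper, and $s^r\det\hat Y(s)\to1$ as $s\to0$. Its inverse transform is therefore

$$f(t)=\frac{t^{r-1}}{(r-1)!}+p_0(t)+g_0(t), \tag{3}$$

where $p_0$ is a polynomial of degree less than $r-1$ and $\chi(d/dt)g_0=0$.

**Part 2:** We bound $f$. By multilinearity and the convolution theorem,

$$f(t)=\int_{t_1+\dots+t_r=t,\ t_a\ge0}\det\big[y_1(t_1)\ \cdots\ y_r(t_r)\big]\,dt_1\cdots dt_{r-1},$$

which means $f=y_1$ when $r=1$. If $t\le jT$, at most $j-1$ of the times $t_a$ exceed $T$. Hadamard's inequality then bounds the integrand by $\mu_j$. Thus $|f|\le\mu_j(jT)^{r-1}$ on $[0,jT]$.

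**Part 3:** We apply Lemma 1. Put $\beta=(\tau^N\mu_j)^{2/(2r-1)}$. We may assume $(2r-1)\beta<1$, since otherwise (2) is trivial. Let $h=2\beta jT$ and $L=jT-(r-1)h>0$, and let $\Delta_h$ be the forward difference with step $h$.

By (3), $h^{1-r}\Delta_h^{r-1}f=1+g$ with $\chi(d/dt)g=0$. By Part 2, $|1+g|\le\mu_j\beta^{1-r}$ on $[0,L]$. Lemma 1 yields

$$L-\frac{2N}{\tau\alpha}\le\tau^{2N}\mu_j^2\beta^{2-2r}L=\beta L\le\beta jT .$$

Substituting the value of $L$ gives (2). ∎

### 3.3 Limit for a secret design

Two different designs contribute twice as many modes to the difference of their trajectories. The second bound below shows that the extra modes help at leading order only if the trajectories are exponentially large. Its proof uses a Blaschke product, a standard tool for spectral convergence bounds (cf. [15]).

**Theorem 2 (Lower bounds for a secret design).** Let $\alpha T\ge1$ and $k=k_{\rm sec}(T,\varepsilon,M)<\infty$. Then

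$$n+k\ge(1-\varepsilon^2)\,\alpha T/4 . \tag{4}$$

If $M<\infty$, then also, for every $\sigma\in(0,1)$,

$$(n+k)\log\frac{1+\sigma}{1-\sigma}\ \ge\ \sigma\alpha T-\log\frac{30M\sqrt{\alpha T}}{1-\varepsilon}. \tag{5}$$

*Proof.* Choose the time unit so that $\alpha=1$. Fix $\xi$, and put $g_i=\xi^\top(x^i-x^i(\infty))$ for $i=1,2$. Then $|1+g_1-g_2|\le\varepsilon$ on $[0,T]$. Each $g_i$ has at most $n+k$ modes, so Lemma 1 with $N=2(n+k)$ and $\tau=1$ gives (4).

For (5), let $g=e^{-t/T}g_i$. Since $|g_i|\le2M$, we have $\|g\|_2\le2M\sqrt T$ on $[0,\infty)$. Write $\hat g=q/\chi$ as a strictly proper ratio of real polynomials, where $\chi$ has at most $n+k$ roots, all with $\operatorname{Re}\lambda\le-1$. Define $h$ by $\hat h(s)=q(-s)/\chi(s)$. Then $\|h\|_2=\|g\|_2$ and $\hat g(s)=\hat h(-s)\chi(-s)/\chi(s)$. On the line $\operatorname{Re}s=-\sigma$,

$$\Big|\frac{\chi(-s)}{\chi(s)}\Big|=\prod_\lambda\Big|\frac{s+\bar\lambda}{s-\lambda}\Big|\le\Omega:=\Big(\frac{1+\sigma}{1-\sigma}\Big)^{n+k}.$$

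Plancherel's theorem gives $\|e^{\sigma t}g\|_2\le\Omega\|e^{-\sigma t}h\|_2\le2M\sqrt T\,\Omega$. The norm of $g_i$ in $L^2[T-1,T]$ is therefore at most $2e^2M\sqrt T\,\Omega e^{-\sigma T}$. The norm of $g_1-g_2$ on that interval is at least $1-\varepsilon$. Since $4e^2<30$, (5) follows. ∎

## 4 Inverse problem: system design

The design has three steps. Step 1 shows that any sufficiently stable filter can be built into an optimal closed loop. Step 2 constructs a scalar filter that hides one direction with about $\alpha T/2$ states. Step 3 makes $j$ copies of this filter serve $r$ directions.

A change of time unit only multiplies $\bar J$ by a constant, so we take $\alpha=1$ in these steps.

### 4.1 Step 1: design of the exogenous system and the performance index

By Assumption 1, the plant with an integrator added at each input is controllable. Choose $L_x,L_u$ so that

$$A_1=\begin{bmatrix}A&B\\L_x&L_u\end{bmatrix}$$

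has its spectrum in $\operatorname{Re}\lambda\le-1$. Let $\Phi(s)$ be the transfer matrix from $\rho\in\mathbb R^r$ to $x$ in

$$\dot x=Ax+Bu,\qquad \dot u=L_x(x-X\rho)+L_u(u-U\rho). \tag{6}$$

It is stable and strictly proper, with $\Phi(0)=X$. It remains fixed from now on.

**Proposition 1 (Optimal realization).** Let $R$ be a strictly proper real rational $r\times r$ matrix with poles in $\operatorname{Re}s\le-1$. There is an admissible design with $Q=I_n-XX^\top$, dimension $k=m+\deg R+r$ and state $w=(u,z,\theta)$, such that:

1. every optimal trajectory satisfies $x(t)\to XR(0)\theta(0)$;
2. if $x(0)=0$ and $w(0)=(0,0,\theta)$, then $\hat x(s)=\Phi(s)R(s)\theta/s$.

*Proof.* **Part 1:** We specify the closed loop. Take a minimal realization $(A_R,B_R,C_R)$ of $R$, and append to (6) the equations

$$\rho=C_Rz,\qquad \dot z=A_Rz+B_R\theta,\qquad\dot\theta=0 .$$

The resulting matrix $A_c$ is block triangular, with diagonal blocks $A_1$, $A_R$ and $0_{r\times r}$. It has the required spectrum, its zero eigenvalue is semisimple, and its trajectories have properties 1 and 2. Every equilibrium has $x\in\operatorname{Im}(X)$, so $\mathcal N:=\operatorname{Ker}(A_c)\subseteq\operatorname{Ker}(\bar Q)$.

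**Part 2:** We choose the exogenous system. Let $\Pi$ be a matrix of full row rank with kernel $\mathcal N$. Then $\Pi A_c=\tilde A\Pi$ with $\tilde A$ Hurwitz, and $\bar Q=\Pi^\top\tilde Q\Pi$ with $\tilde Q\succeq0$. Put $E=[0\ \ I_k]^\top$ and $\tilde E=\Pi E$, and consider

$$\tilde A^\top\tilde P+\tilde P\tilde A+\kappa\tilde P\tilde E\tilde E^\top\tilde P+\tilde Q=0 . \tag{7}$$

The Lyapunov operator of $\tilde A$ is invertible. By the implicit function theorem, (7) has a symmetric solution that depends continuously on $\kappa$ near $0$. For $\kappa\ge0$, the integral formula for the Lyapunov equation shows that $\tilde P\succeq0$. Fix $\kappa>0$ so small that $\tilde A_\kappa=\tilde A+\kappa\tilde E\tilde E^\top\tilde P$ is Hurwitz. Set

$$P=\Pi^\top\tilde P\Pi,\qquad\bar B=\sqrt\kappa\,E,\qquad\bar A=A_c+\bar B\bar B^\top P .$$

The first $n$ rows of $\bar A$ and $A_c$ agree. Hence this pair comes from the design with $H=[I_m\ 0\ 0]$, $K=0$, $G=\sqrt\kappa I_k$, and $[F_1\ F_2]$ equal to the last $k$ rows of $\bar A$.

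A left eigenvector of $\bar A$ that annihilates $\bar B$ would have the form $(y,0)$, with $y$ a left eigenvector of $A$ and $yB=0$. No such $y$ exists, so $(\bar A,\bar B)$ is controllable.

**Part 3:** We verify optimality. By (7), $P$ solves (1). Since $\Pi\bar A=\tilde A_\kappa\Pi$, every input $v\in L^2$ gives $\Pi\bar x(t)\to0$. Completing the square yields

$$2\bar J=\bar x(0)^\top P\bar x(0)+\int_0^\infty\|v+\bar B^\top P\bar x\|^2dt .$$

Inputs outside $L^2$ have infinite cost, while the feedback $v=-\bar B^\top P\bar x$ decays exponentially. This feedback is therefore optimal, $P$ is the smallest positive semi-definite solution of (1), and $\bar A_{cl}=A_c$. ∎

**Remark 1.** The matrix $\bar A$ vanishes on $\mathcal N\subseteq\operatorname{Ker}(\bar Q)$ and is Hurwitz modulo $\mathcal N$. The design thus satisfies both standing assumptions of [1]. When $R(0)=I_r$, the key $\theta(0)$ alone selects the shape and scale of the formation, whatever $x(0)$ is.

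### 4.2 Step 2: design of a delay filter

Fix $\delta\in(0,1]$ and let $T\ge2$. Below, $C$ denotes constants that depend only on $\Phi$, $r$ and $\delta$. Put

$$\nu=\lceil(1+\delta)T/2\rceil,\qquad \ell=\lceil\delta T\rceil,\qquad\sigma=\delta/8,$$

$$Z(s)=\frac{1-s}{1+s},\qquad \Gamma(s)=\frac{1-Z(s)^\ell}{2\ell s}=\frac1{\ell(1+s)}\sum_{i=0}^{\ell-1}Z(s)^i .$$

Define

$$\Theta_0(s)=Z(s)^\nu(1+s)^{-\ell}\,\Gamma(s)^{2r},\qquad\Theta(s)=p(s)\Theta_0(s),$$

where $p$ is the Taylor polynomial of order $r-1$ of $1/\Theta_0$ at $0$. The factor $Z^\nu$ is the Laguerre approximation of a delay [10]. The next two factors suppress the early response and smooth the transition.

Both filters equal $1$ at $s=0$. Their only pole is $-1$, and its order is at most

$$N_0:=\nu+(2r+1)\ell\le\big(1+(4r+3)\delta\big)\frac T2+2r+2 . \tag{8}$$

**Lemma 2 (Delay filter).** The filters $\Theta_0$ and $\Theta$ are strictly proper and have the following properties.

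1. For $|s|\le1/T$, we have $|\Theta_0(s)-1|\le CT|s|$ and $|\Theta(s)-1|\le C(T|s|)^r$.
2. On the lines $\operatorname{Re}s=0$ and $\operatorname{Re}s=\sigma$,
$$|\Theta_0(s)|+|\Theta(s)|\le C(1+T|s|)^{-r-1}e^{-(1+\delta)T\operatorname{Re}s}.$$
3. The step response $Y_0$ of $\Phi\Theta_0$ satisfies $\|Y_0(t)\|\le Ce^{-\delta\sigma T}$ on $[0,T]$. Moreover, $\sup_{t\ge0}\|Y_0(t)\|\to1$ as $T\to\infty$.

*Proof.* **Part 1:** On the disc $|s|\le1/T$, both $|Z(s)|$ and $|1+s|^{-1}$ are at most $e^{3/T}$. Hence $|\Theta_0|\le C$ there. By Cauchy's estimate, the coefficient of $s^i$ in $\Theta_0$ has modulus at most $CT^i$. Since $\Theta_0(0)=1$, the same holds for the $r$ coefficients of $p$. Thus $|p(s)|\le C(1+T|s|)^{r-1}$ for all $s$. As $\Theta-1$ vanishes to order $r$ at $0$, Schwarz's lemma gives property 1.

**Part 2:** For $\operatorname{Re}s\ge0$ we have $|Z|\le1$, so

$$|\Gamma(s)|\le\min\{1,1/(\ell|s|)\}\le C/(1+T|s|).$$

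This proves strict properness and property 2 on the imaginary axis.

On the line $\operatorname{Re}s=\sigma$, put $q=|1+s|^2\ge1$, so that $|Z|^2=1-4\sigma/q$. Since $\ell\ge4\nu\sigma$ and $\log q\ge1-1/q$,

$$|Z|^\nu|1+s|^{-\ell}\le\exp\Big(-\frac{2\nu\sigma}q-\frac\ell2\log q\Big)\le e^{-2\nu\sigma}\le e^{-(1+\delta)\sigma T}.$$

This proves property 2 on the second line.

**Part 3:** Invert $\Phi\Theta_0/s$ along $\operatorname{Re}s=\sigma$. For $t\le T$, the integrand has norm at most $Ce^{-\delta\sigma T}|s|^{-3}$. This gives the first claim of property 3.

For the second claim, Fourier inversion gives

$$Y_0(t)-(1-e^{-t/T})X=\frac1{2\pi}\int_{\mathbb R}\Big[(\Phi\Theta_0)\Big(\frac{i\zeta}T\Big)-\frac X{1+i\zeta}\Big]\frac{e^{i\zeta t/T}}{i\zeta}\,d\zeta .$$

By properties 1 and 2, the bracket has norm at most $C\min\{|\zeta|,1/|\zeta|\}$. For fixed $\zeta\ne0$, as $T\to\infty$,

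$$(\Phi\Theta_0)\Big(\frac{i\zeta}T\Big)\to X\,e^{-i(1+2\delta)\zeta}\Big(\frac{1-e^{-2i\delta\zeta}}{2i\delta\zeta}\Big)^{2r}.$$

The scalar factor is the Fourier transform of a compactly supported probability density on $[0,\infty)$. Let $\mathcal F$ be its distribution function. By dominated convergence, $Y_0(t)-\mathcal F(t/T)X\to0$ uniformly in $t$. Since $\|X\|=1$, the claim follows. ∎

### 4.3 Step 3: sharing $j$ filters among $r$ directions

The choice $R=\Theta_0I_r$ uses $r$ copies of the filter. To use only $j<r$ copies, we need a matrix of rank at most $j$ with unit diagonal and a cyclic band of zeros. Low-rank matrices with cyclic supports are familiar from Reed–Solomon codes and gradient coding [16].

For $a\in\{1,\dots,r\}$, let $S_a$ be the set of the $j-1$ cyclic successors of $a$ in $\{1,\dots,r\}$. Put

$$c_{ab}=\prod_{i\in S_a}\frac{b-i}{a-i},\qquad b=1,\dots,r .$$

Each row is a polynomial of degree $j-1$ in $b$, so the matrix $c=[c_{ab}]$ has rank at most $j$. Moreover, $c_{aa}=1$, and

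$$c_{ab}=0\quad\text{if }\ 0<b-a<j\ \text{ or }\ a-b>r-j . \tag{9}$$

For $\eta\in(0,1]$, define

$$\Lambda(s)=\big[c_{ab}(Ts/\eta)^{a-b}\big]_{a,b=1}^r=\Lambda_-(s)+I_r+\Lambda_+(s),$$

where $\Lambda_-$ and $\Lambda_+$ collect the negative and positive powers of $s$. By (9), $\Lambda_-$ contains only the powers $-j,\dots,-(r-1)$, and $\Lambda_+$ contains only the powers $1,\dots,r-j$. The shared filter is

$$R=\Theta\Lambda-\Lambda_-=(\Theta-1)\Lambda_-+\Theta\,(I_r+\Lambda_+). \tag{10}$$

**Lemma 3 (Shared filter).** Let $1\le j<r$. The matrix (10) is strictly proper, has $-1$ as its only pole, and satisfies $R(0)=I_r$ and $\deg R\le jN_0$. With $C$ independent of $T$ and $\eta$, the step response $Y$ of $\Phi R$ satisfies

$$\sup_{t\ge0}\|Y(t)\|\le C\eta^{j-r},\qquad\sup_{0\le t\le T}\|Y(t)\|\le C\eta^j+C\eta^{j-r}e^{-\delta\sigma T}. \tag{11}$$

*Proof.* **Part 1:** We bound the degree. Lemma 2 and the second form of (10) show that $R$ is strictly proper and analytic at $0$, with $R(0)=I_r$. Its only pole is thus $-1$. Its degree is the rank of the block Hankel matrix of the coefficients of its expansion in $1/(s+1)$. Equivalently, it is the rank of the bilinear form

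$$(y,z)\mapsto\operatorname{Res}_{s=-1}\,y(s)^\top R(s)z(s)$$

on polynomial vectors. Since $\Lambda_-$ is analytic at $-1$, we may replace $R$ by $\Theta\Lambda$ in this form.

We have $\Lambda=DcD^{-1}$ with $D=\operatorname{diag}((Ts/\eta)^a)$, and $\operatorname{rank}c\le j$. Hence $\Theta\Lambda=(s+1)^{-N_0}W_1W_2$, where $W_1$ is $r\times j$, $W_2$ is $j\times r$, and both are analytic at $-1$. The form depends on $z$ only through the first $N_0$ Taylor coefficients of $W_2z$ at $-1$. Its rank is therefore at most $jN_0$.

**Part 2:** We bound the detour. The impulse response of $\Phi$ is causal and integrable, so it suffices to prove (11) for the step response $Y_R$ of $R$. Let $s=i\zeta/T$.

- For $|\zeta|\le1$, we have $\|\Lambda_-\|\le C|\zeta|^{1-r}$ and $\|\Lambda_+\|\le C\eta^{j-r}|\zeta|$.
- For $|\zeta|\ge1$, we have $\|\Lambda_-\|\le C/|\zeta|$ and $\|\Lambda_+\|\le C\eta^{j-r}|\zeta|^{r-1}$.

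Together with Lemma 2, these estimates give

$$\Big\|R\Big(\frac{i\zeta}T\Big)-\frac{I_r}{1+i\zeta}\Big\|\le C\eta^{j-r}\min\{|\zeta|,1/|\zeta|\}.$$

The right side is integrable against $d\zeta/|\zeta|$. Fourier inversion gives $\|Y_R(t)-(1-e^{-t/T})I_r\|\le C\eta^{j-r}$, which proves the first bound.

**Part 3:** We bound the response for $t\le T$, using the first form of (10). The nonzero entries of the step response of $\Lambda_-$ are $c_{ab}(\eta t/T)^{b-a}/(b-a)!$, with $b-a\ge j$. They contribute at most $C\eta^j$.

The line $\operatorname{Re}s=\sigma$ lies to the right of all poles of $\Theta\Lambda/s$. On it, $T|s|\ge2\sigma$, so $\|\Lambda(s)\|\le C\eta^{j-r}(1+T|s|)^{r-1}$. By Lemma 2,

$$\|e^{st}\Theta(s)\Lambda(s)/s\|\le C\eta^{j-r}e^{-\delta\sigma T}|s|^{-3}.$$

Integration along this line gives the remaining term in (11). ∎

### 4.4 Minimal dimension

We return to a general rate $\alpha$. In the following results, $A$, $B$, $X$ and $\alpha$ are fixed, while $\varepsilon$ and $M$ may depend on $T$.

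**Theorem 3 (Minimal public design).** Let Assumption 1 hold. Let $T\to\infty$ and $\varepsilon\to0$ with $\log(1/\varepsilon)=o(T)$, and let $M_0\le M<\infty$ for a fixed $M_0>1$. Suppose that $j\in\{1,\dots,r\}$ satisfies:

1. $M^{j-1}\varepsilon^{r-j+1}\to0$;
2. $M^j\varepsilon^{r-j}\to\infty$, or $j=r$.

Then

$$k_{\rm pub}(T,\varepsilon,M)=(j+o(1))\,\alpha T/2 .$$

*Proof.* Condition 1 and Theorem 1 with $\tau=1$ give the lower bound. For the upper bound, normalize $\alpha=1$ and fix $\delta$.

If $j=r$, take $R=\Theta_0I_r$. By Lemma 2, for large $T$ the step response of $\Phi R$ has norm at most $\varepsilon$ on $[0,T]$ and at most $M_0$ everywhere.

If $j<r$, take $R$ from (10) with $\eta=(\varepsilon/(2C))^{1/j}$, where $C\ge1$ is the constant in (11). Then $C\eta^j=\varepsilon/2$. The other term in the second bound of (11) is eventually below $\varepsilon/2$, because $\log(1/\varepsilon)=o(T)$. The first bound of (11) is a constant times $\varepsilon^{-(r-j)/j}$, which is eventually below $M$ by condition 2.

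In both cases, apply Proposition 1 with the key $(0,0,X^\top\xi)$. This gives a concealing design with $k\le jN_0+m+r$. By (8), $\limsup 2k_{\rm pub}/T\le j(1+(4r+3)\delta)$. Letting $\delta\to0$ completes the proof. ∎

**Corollary 1 (Staircase law).** Let Assumption 1 hold, and fix $\gamma\ge0$ with $r/(1+\gamma)\notin\{1,\dots,r-1\}$. Let $T\to\infty$ and $\varepsilon\to0$. Then

$$k_{\rm pub}(T,\varepsilon,2\varepsilon^{-\gamma})=\Big(\Big\lceil\frac r{1+\gamma}\Big\rceil+o(1)\Big)\frac{\alpha T}2 \tag{12}$$

holds if and only if $\log(1/\varepsilon)=o(T)$.

*Proof.* Put $j=\lceil r/(1+\gamma)\rceil$. Then $\mu_j=2^{j-1}\varepsilon^{\,r-(j-1)(1+\gamma)}$ has a positive exponent, and either $j=r$ or $j(1+\gamma)>r$. Sufficiency follows from Theorem 3.

Conversely, suppose that (12) holds and that $\log(1/\varepsilon)/T$ stays above a positive constant along a sequence $T\to\infty$. Since $N=n+k_{\rm pub}-r=O(T)$, there is a fixed $\tau>1$ with $\tau^N\mu_j\to0$ along that sequence. Then (2) gives $N\ge(\tau j-o(1))\alpha T/2$, which contradicts (12). ∎

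**Remark 2.** The upper bound in Theorem 3 uses only condition 2, and the lower bound uses only condition 1. At a jump point $r/(1+\gamma)=j<r$, and with $\log(1/\varepsilon)=o(T)$, they place the leading coefficient between $j$ and $j+1$. We do not determine it there.

**Remark 3.** The estimates on $[0,T]$ also apply to the stable transfer matrix from $\rho$ to $u$ in (6). After decreasing $\eta$ by a constant factor when $j<r$, the constructed trajectories satisfy $\|u(t)\|\le\varepsilon$ on $[0,T]$ for large $T$. Theorem 3 therefore remains true if the observer also records the control inputs with the same accuracy.

**Theorem 4 (Minimal secret design).** Let Assumption 1 hold, and let $T\to\infty$ and $\varepsilon\to0$ with $\log(1/\varepsilon)=o(T)$.

1. If $M\ge M_0$ for a fixed $M_0>1$ and $\log M=o(T)$, then $k_{\rm sec}(T,\varepsilon,M)=(1+o(1))\,\alpha T/2$.
2. Without a bound on detours, $k_{\rm sec}(T,\varepsilon,\infty)=(1+o(1))\,\alpha T/4$.

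*Proof.* For the first lower bound, divide (5) by $T$, let $T\to\infty$, and then let $\sigma\to0$. The second lower bound follows from (4).

For the upper bounds, normalize $\alpha=1$, fix $\delta$, and write $\xi=X\theta$ with $\|\theta\|=1$. In case 1, apply Proposition 1 to $R=\Theta_0\theta\theta^\top$, whose degree is at most $N_0$. Use the key $(0,0,\theta)$ for $x^1$ and the zero key for $x^2$. By Lemma 2, this pair satisfies Definition 2 for large $T$.

In case 2, put $N_1=\lceil N_0/2\rceil$ and write $\Theta_0=q(s)/(1+s)^{2N_1}$. Fix $T$ so large that $\|Y_0\|\le\varepsilon/2$ on $[0,T]$. For $\beta>1$, partial fractions give

$$\frac{q(s)}{(1+s)^{N_1}(1+s/\beta)^{N_1}}=\Theta_1(s)-\Theta_2(s).$$

Here $\Theta_1$ and $\Theta_2$ are strictly proper of degree at most $N_1$, with poles only at $-1$ and $-\beta$, respectively. Also $\Theta_1(0)-\Theta_2(0)=1$.

The companion realization of the left side depends continuously on $\beta$. Hence the step response of $\Phi(\Theta_1-\Theta_2)$ tends to $Y_0$ uniformly on $[0,T]$ as $\beta\to1$. For $\beta$ close to $1$, the designs given by Proposition 1 for $R=\Theta_1\theta\theta^\top$ and $R=\Theta_2\theta\theta^\top$, both with the key $(0,0,\theta)$, satisfy Definition 2. Their dimensions are at most $N_1+m+r$.

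In both cases, use (8) and let $\delta\to0$. ∎

## 5 Illustrative examples

**Case 1** applies the forward bound to the square and tetrahedron designs of [1]. Each has $n=12$, $k=2$ and $r=1$. The shape can be read from $\operatorname{Ker}(Q)$, so only the scale can be secret. If $\alpha$ is the convergence rate of the design, Theorem 1 with $\tau=1$ shows that a unit change of the target along this line can be concealed only when

$$T\le\frac{26}{(1-\varepsilon^2)\alpha}.$$

This holds for every choice of $K$, $G$ and $w(0)$.

**Case 2** hides the span of the square and the tetrahedron with one public design, so $r=2$. Take any $B$ that satisfies Assumption 1. In the limit of Theorem 3, a fixed detour bound $M>1$ requires about $\alpha T$ states. If $M\varepsilon\to\infty$, half as many suffice, and (10) becomes

$$R=\begin{bmatrix}\Theta&(\Theta-1)\,\eta/(Ts)\\ \Theta\,Ts/\eta&\Theta\end{bmatrix}.$$

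In its step response, the second coordinate of the error $\rho-\theta$ equals $T/\eta$ times the derivative of the first. The second coordinate therefore needs no memory of its own. One key causes a drift of order $\eta$ before time $T$, and the other causes a detour of order $1/\eta$ afterwards.

**Case 3** shows an intermediate step. For $r=3$ and $j=2$, writing $z=Ts/\eta$, we obtain

$$\Lambda=\begin{bmatrix}1&0&-z^{-2}\\2z&1&0\\0&z/2&1\end{bmatrix},\qquad\det\Lambda=0 .$$

The drift has order $\eta^2$ and the detour has order $1/\eta$. Corollary 1 gives the following dimensions for $r=3$.

| Detour exponent | $0\le\gamma<1/2$ | $1/2<\gamma<2$ | $\gamma>2$ |
|---|---|---|---|
| Leading term of $k_{\rm pub}$ | $3\alpha T/2$ | $\alpha T$ | $\alpha T/2$ |

## 6 Conclusion

We have quantified the protection that an exogenous system gives to an intrinsic formation. For long horizons and small but subexponential tolerances, each exogenous state hides one direction for $2/\alpha$ units of time. A public design with bounded detours pays this cost separately for each of the $r$ directions. Large detours let directions share states: $j<r$ copies suffice when $M^j\varepsilon^{r-j}\to\infty$, and they do not suffice when $M^j\varepsilon^{r-j}\to0$. A secret design needs one copy, and only exponentially large detours can reduce this further, to one half.

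The leading coefficient at the jump points remains open, as does the transition from $\alpha T/2$ to $\alpha T/4$ for secret designs. Our constructions are centralized and assume an exactly known plant. Their distributed and robust versions are natural next problems.
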